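# Suppressed or Correlated? An Unlearning Test for Dependent Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Sun and Sheng (2026) test whether knowledge is absent from an unlearned language model by comparing an auditor's answers with their chance levels. Their p-value and their bound on hidden information require conditionally independent answers, and both fail when the forgotten facts are related. We remove this assumption. Our test pins a few correctly answered facts and recomputes the chance level once. The ratio of this level to the accuracy, raised to the number of draws, is a valid p-value for every joint law of the answers and every sample size. The test detects any recovery that is significant, with a margin, under the full joint law. A version with $r$ recomputations bounds the hidden information. On independent facts it recovers the earlier bound up to $O(1/r)$ per fact, when likelihood ratios are bounded. We also determine the best error exponent of all tests that use $r$ recomputations and are valid under every dependence, and we show that our test attains it. The exponent is zero for $r=0$. For weakly retained knowledge it is asymptotically a fraction $r/(r+1)$ of the exponent available when independence is known.

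## 1 Introduction

Fine-tuning an unlearned model on some forgotten facts often brings back others (Deeb and Roger, 2024). Zhang, Sun and Sheng (2026) turn this observation into a hypothesis test. Their null hypothesis is that the model is independent of the forgotten answers given the retained data. Their main result, Theorem 3.1 of that paper, gives a p-value for this hypothesis and a lower bound on the information that the model hides. Both are computed from the chance of each answer taken alone.

Both also assume that the evaluation answers are independent given the auditor's data, which the authors list as a limitation. A request to forget usually concerns one person, book or subject, whose facts are related. A single lucky guess can then produce many correct answers. Section 2 gives an example with eight possible answers in which the false alarm rate of their test tends to $7/8$ at every nominal level.

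A tester who knows the joint law of the answers can correct for this. But a reference model supplies chance levels one question at a time. To obtain a joint probability by the chain rule, it must be updated once for each evaluation fact after the first. We ask what can be done with one update, or with a fixed number $r$.

One update restores validity. We draw $n$ of the correctly answered facts, add them to the data on which the chance level is conditioned, and report

$$p=\left(\frac{\text{recomputed chance level}}{\text{accuracy}}\right)^{n}.$$

A success that rests on one lucky guess is explained by the drawn facts, and $p$ is large. Theorem 3.1 below shows that $p$ is valid with no assumption on the dependence. It also gives a statistic for audits that output probabilities, and shows that both statistics bound the hidden information. Theorem 4.1 gives a power guarantee, again for every joint law.

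Theorem 5.1 determines the price of this validity. For every $r$ it gives the optimal rate at which evidence can accumulate on independent facts when the test may not assume that they are independent. The converse covers all tests with $r$ updates, including adaptive ones and ones that condition on false answers.

## 2 Absent Knowledge and Pinned Chance Levels

**Setting.** We use the framework of Zhang et al. (2026). Each question $x$ has a random answer $Y(x)$ in a set $\mathcal Y$ of size $K\ge2$. The retained data are $D_R$, the forgotten answers are $Y_F$, and the model is $M$.

**Definition 2.1** (Zhang et al., 2026). The knowledge of $F$ is *absent* from $M$ if $M\perp\!\!\!\perp Y_F\mid D_R$. The *hidden information* is $I(M;Y_F\mid D_R)$, measured in nats.

Disjoint sets $T,V\subseteq F$ are chosen independently of the model and the data, and we condition on them. Write $D=(D_R,D_T)$, where $D_T$ holds the answers on $T$, and put $m=|V|$. An *audit* is any function of $M$, $D$ and independent randomness.

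Let $\mu$ be the law of $Y_V$ given $D$, with marginals $P_v$. An audit may output predictions $\hat Y(v)$, and $\mathrm{Acc}$ is the fraction of $V$ on which they are correct. Refusals count as errors and have chance zero. An audit may instead output distributions $\hat P_v$, with gain

$$\mathrm{Gain}=\sum_{v\in V}\ln \ell_v(Y(v)),\qquad \ell_v(y)=\hat P_v(y)/P_v(y).$$

We set $\ell_v(y)=0$ where $P_v(y)=0$.

For a product law $\mu$, Zhang et al. prove two things. Under absence, the number of correct predictions is a sum of independent Bernoulli variables with means $P_v(\hat Y(v))$, whose upper tail is their p-value. For every model, $\mathbb E[\mathrm{Gain}]$ is at most the hidden information.

**What dependence breaks.** Split $F$ into $|T|+1$ equal groups and let $V=F\setminus T$. All questions of a group share one uniform answer, independently of the other groups and of $D_R$. Some group misses $T$. Consider an auditor who ignores the model, predicts each of $K-1$ answers on an equal share of that group, and refuses elsewhere.

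Each prediction has chance $1/K$. With probability $1-1/K$, however, a fraction $1/(K-1)$ of them is correct. As the groups grow, the false alarm rate of the Bernoulli test therefore tends to $1-1/K$. The information bound fails too. A model that stores the group answers hides $(|T|+1)\ln K$ nats, while its gain grows with the size of the groups.

**Queries.** For a fixed set $A\subseteq V$ and an assignment $y_A$, write $\mu(y_A)=\mu(Y_A=y_A)$. A *query* at $(A,y_A)$ returns the chance levels

$$P_v(y\mid y_A)=\mu\big(Y(v)=y\mid Y_A=y_A\big),\qquad v\in V,\ y\in\mathcal Y,$$

or reports that $\mu(y_A)=0$. The marginals $P_v$ are available without a query. Zhang et al. estimate them for natural facts with a reference model that has relearned $T$. A query corresponds to repeating that step with the facts of $A$ added.

To *pin* $A$ is to query it at the true answers, and we write $P_v^A$ for the reply. When $A$ is random, $P_v^A$ means the function above evaluated at the realized $(A,Y_A)$. It takes no account of how $A$ was selected.

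## 3 A Test that Controls False Alarms under Any Dependence

**The count test.** Fix $n\ge1$. If no prediction is correct, set $p=1$. Otherwise draw $n$ correctly answered questions uniformly with replacement, pin the set $A$ of these questions, and put

$$\phi^A=\frac1m\sum_{v\in V}P_v^A(\hat Y(v)),\qquad p=\Big(\frac{\phi^A}{\mathrm{Acc}}\Big)^n .$$

Each pinned question contributes one to the sum. The test rejects absence when $p\le\alpha$.

**The score test.** This version uses $r\ge0$ queries. For each $v$ and $y$, the audit specifies a distribution $\kappa_v(\cdot\mid y)$ on $\{1,\dots,r+1\}$ and numbers $g_{vj}(y)\in[0,1)$ for $1\le j\le r$. The tester draws rounds $J_v\sim\kappa_v(\cdot\mid Y(v))$ independently and pins $A_j=\{v:J_v\le j\}$ for $j=1,\dots,r$. The statistic is

$$\Lambda=\sum_{j=1}^r\Big[\sum_{v:J_v=j}\ln g_{vj}(Y(v))+\sum_{v:J_v>j}\sum_yP_v^{A_j}(y)\ln\big(1-g_{vj}(y)\big)\Big]-\sum_{v\in V}\ln\kappa_v(J_v\mid Y(v)),$$

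which may equal $-\infty$. The test rejects when $\Lambda\ge\ln(1/\alpha)$.

**Theorem 3.1.** *Let the answers have an arbitrary joint law. If the knowledge of $F$ is absent from $M$, the following hold for every audit.*

*(i) $\mathbb E[1/p\mid D]\le1$, so $\mathbb P(p\le\alpha\mid D)\le\alpha$. The same is true when $\phi^A$ is replaced by an upper bound.*

*(ii) $\mathbb E[e^{\Lambda}\mid D]\le1$, so $\mathbb P(\Lambda\ge\ln(1/\alpha)\mid D)\le\alpha$.*

*Without assuming absence, every audit satisfies the following.*

*(iii) Both $\mathbb E[\ln(1/p)]$ and $\mathbb E[\Lambda]$ are at most $I(M;Y_V\mid D)\le I(M;Y_F\mid D_R)$.*

If $S$ predictions are correct, each tuple of correct questions is drawn with probability $S^{-n}$. This is convex in $S$, and a query returns the conditional mean of $S$, so Jensen's inequality gives (i). Part (ii) applies the same step once per round, and (iii) follows by a change of measure. Appendix A contains all proofs.

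In the example of Section 2, one pinned fact determines its group, so $\phi^A=\mathrm{Acc}$ and $p=1$. By contrast, take 160 independent uniform answers with $K=8$, as in the laboratory tests of Zhang et al. Ten draws leave $\phi^A<0.18$, and an accuracy of $0.9$ gives $p<0.2^{10}\approx10^{-7}$.

Errors in the chance level have a controlled effect. If the supplied $\phi^A$ is too small by a factor of at most $1+\eta$, part (i) bounds the false alarm rate by $\alpha(1+\eta)^n$, whatever the size of $V$.

The score test also recovers the gain. Given distributions $\hat P_v$, choose $f_1,\dots,f_r\in(0,1)$, put $f_{r+1}=1$, and use

$$\kappa_v(j\mid y)=f_j\prod_{i<j}(1-f_i),\qquad g_{vj}(y)=\frac{f_j\ell_v(y)}{1-f_j+f_j\ell_v(y)}.\tag{1}$$

**Corollary 3.2.** *With the choice (1), suppose that $\mu$ happens to be a product law.*

*(i) $\Lambda\ge\sum_{v\in A_r}\big[\ln\ell_v(Y(v))-f_{J_v}\ell_v(Y(v))\big]$.*

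*(ii) For $f_j=2/(r+3-j)$, the average of $\Lambda$ over the rounds $J_v$ is at least*

$$\mathrm{Gain}-\frac4{r+2}\sum_{v\in V}\ell_v(Y(v)).$$

With the choice (1), $\Lambda$ uses only the answers in $A_r$. An auditor who scores a small random fraction $f_1$ of the facts thus needs one query. By (i), that auditor keeps the gain on the scored facts up to $f_1\ell_v(Y(v))$ for each.

## 4 When the Test Detects Suppression of Dependent Facts

For a fixed prediction vector $\hat y$, let $\Pi_b(\hat y)$ be the probability under $\mu$ that its accuracy exceeds $b$. This is the tail probability that a tester with the full joint law would use. The count test never computes it, but rejects when it is small.

**Theorem 4.1.** *Let $0\le b<a\le1$ and $\alpha,\beta\in(0,1)$, and run the count test with*

$$n=\left\lceil\frac{\ln(1/\alpha)}{\ln\big(2a/(a+b)\big)}\right\rceil .$$

*For every joint law, model and audit, the following holds with probability at least $1-\beta$ given $D$. If*

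$$\mathrm{Acc}\ge a\quad\text{and}\quad \Pi_b(\hat Y)\le\beta\,\frac{a-b}{2}\Big(\frac aK\Big)^n,\tag{2}$$

*then $p\le\alpha$.*

The pinned answers rarely have probability below $\beta(a/K)^n$. Conditioning on them cannot make an event likely if it was much rarer than that, so $\phi^A$ stays below $(a+b)/2$.

For fixed $a$, $b$ and $K$, the threshold in (2) is of order $\beta\alpha^{C}$ for a constant $C$, and $n$ does not depend on $m$. Suppose that $\mu$ is a product law and $b$ exceeds $\phi_V=\frac1m\sum_v\max_yP_v(y)$ by a fixed amount. Hoeffding's inequality then shows that $m=O(\ln(1/\alpha)+\ln(1/\beta))$ facts suffice for the second condition.

The first condition is supplied by Theorem 4.1 of Zhang et al., which does not use independence. Suppose that an edit of $L$ bits in a prefix-free language restores every forgotten answer, and that $T$ is uniformly random. Their theorem states that the shortest edit fitting $T$ has accuracy at least $1-(L\ln2+\ln(1/\beta))|F|/(|T|m)$ with probability at least $1-\beta$. If this accuracy is at least $a$ and every prediction vector meets the second condition of (2), our test detects the suppression with probability at least $1-2\beta$.

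## 5 Why No Test Does Better

An *$r$-query test* sees $M$, all answers $Y_V$, the marginals $P_v$ and its own randomness. It makes at most $r$ queries and then decides. The queries may be adaptive, need not be nested, and may assign false answers. The test has *level $\alpha$* if it rejects with probability at most $\alpha$ for every $\mu$ and every $M$ independent of $Y_V$.

We measure power on a *benchmark* in which $D$ is trivial and $M=(Z_v)_{v\in V}$. The pairs $(Z_v,Y(v))$ are independent copies of a pair $(Z,Y)$ on a finite set $\mathcal Z\times\mathcal Y$. The label $Z_v$ stands for what the audit extracts about question $v$. Let $\omega$ and $\pi$ be the laws of $Z$ and $Y$, both of full support, and let $\rho_z$ be the law of $Y$ given $Z=z$.

A tester who is told that $\mu=\pi^{\otimes V}$ can reach level $e^{-mI+o(m)}$ with high power, and no better, where

$$I=I(Z;Y)=\sum_z\omega_z\,\mathrm{KL}(\rho_z\|\pi).$$

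This is Stein's lemma (Cover and Thomas, 2006). We find the corresponding exponent when validity is required for every $\mu$.

For nonnegative vectors on $\mathcal Y$, write $|\xi|=\sum_y\xi(y)$. When $|\xi|=|\zeta|$, write $\mathrm{KL}(\xi\|\zeta)=\sum_y\xi(y)\ln(\xi(y)/\zeta(y))$, omitting terms with $\xi(y)=0$. Define

$$L_r(\rho)=\min_{0=\sigma_0\le\sigma_1\le\dots\le\sigma_{r+1}=\rho}\ \sum_{j=1}^{r+1}\mathrm{KL}\big(\sigma_j-\sigma_{j-1}+c_j\pi\,\big\|\,c_{j-1}\pi\big),\qquad c_j=1-|\sigma_j|.\tag{3}$$

The inequalities are coordinatewise. The vector $\sigma_j$ records the answers pinned by round $j$.

**Theorem 5.1.** *Fix a benchmark, $r\ge0$ and $\beta\in(0,1)$. Let $\alpha_m$ be the infimum of the levels of $r$-query tests that reject with probability at least $1-\beta$ on the benchmark. Then*

$$\lim_{m\to\infty}\frac1m\ln\frac1{\alpha_m}=E_r,\qquad E_r=I-\sum_z\omega_zL_r(\rho_z).$$

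*Score tests attain every exponent below $E_r$ with power tending to one.*

A score test that follows a chain in (3) gives the lower bound on the exponent. For the converse, we find a dependent law that answers the tester's queries exactly as $\pi^{\otimes V}$ would, while making the observed agreement with the model as likely as possible. This is a linear program. From any solution of its dual we extract a path through the queries, and an exchange argument shows that no path costs less than (3).

**Corollary 5.2.** *Write $\chi^2(\rho\|\pi)=\sum_y(\rho(y)-\pi(y))^2/\pi(y)$.*

*(i) $E_0=0$, and $E_1>0$ whenever $I>0$.*

*(ii) For every $r$,*

$$\frac1{2(r+1)}\sum_z\omega_z\|\rho_z-\pi\|_1^2\ \le\ I-E_r\ \le\ \frac4{r+2}\sum_z\omega_z\,\chi^2(\rho_z\|\pi).$$

*(iii) For fixed $r$ and $\pi$, $E_r/I\to r/(r+1)$ as $\max_z\|\rho_z-\pi\|_1\to0$ with $I>0$.*

By (i), no test based on the original chance levels alone is both valid under dependence and exponentially significant. One query is necessary and sufficient. By (ii), the remaining loss has exact order $1/r$. For example, a model that stores uniform binary answers perfectly has $I=\ln2$ and $E_1=\ln(5/4)$, attained by pinning three fifths of the facts.

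## 6 Related Work

**Assessing unlearning.** The definition of absence, the audit model and the results for independent answers are due to Zhang et al. (2026), who build on Deeb and Roger (2024). Kaleem (2026) calibrates diagnostics on models whose state of knowledge is known. Krestnikov (2027) compares pairs of models trained on opposite random assignments. One-run privacy audits (Steinke et al., 2023) also count correct guesses, on secrets that the auditor draws independently. Our tester has no control over the law of the answers.

**Conditional independence tests.** The conditional randomization test (Candès et al., 2018) and its e-value versions (Grünwald et al., 2024) assume that the conditional law is known. Here that is the full law $\mu$, for which the chain rule takes $m-1$ queries per evaluation or sample. The use of convexity to control a statistic that reuses the data appears in the analysis of posterior predictive p-values (Meng, 1994). The form of $g_{vj}$ in (1) is the classifier of noise-contrastive estimation (Gutmann and Hyvärinen, 2010).

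**Pinning and concentration.** Conditioning on success in a set of coordinates is the basic step in proofs of parallel repetition (Raz, 1998), and Rao (2011) uses it for a concentration bound. Schmidt et al. (1995) and Impagliazzo and Kabanets (2010) derive Chernoff bounds from the probability that a random subset consists of successes. These arguments are the closest precursors of Theorem 3.1(i). They obtain a tail bound from hypotheses on a whole family of subsets, whereas our test examines one subset and needs no such hypothesis. The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) makes small sets of coordinates approximately independent. Our bounds hold even when strong dependence survives the pinning.

**Query lower bounds.** Conditional marginal oracles have been studied for parallel sampling (Anari et al., 2024; Chen and Wang, 2026). Lower bounds there also use laws whose replies imitate a product law. Our Lemma A.2 adapts the Wronskian method for sums of products of powers (Voorhoeve and van der Poorten, 1975).

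## 7 Conclusion

The relearning test can be made valid for arbitrarily dependent facts by recomputing the chance level once. The same device gives lower bounds on hidden information and keeps a power guarantee. For each fixed number of recomputations, the score test reaches the optimal error exponent.

## Limitations

The chance levels must still be supplied, exactly for the score test and as upper bounds for the count test. We do not show that a fine-tuned reference model supplies them accurately, and we report no experiments. When independence holds by design, using it gives a larger exponent, as Corollary 5.2(ii) shows. Our tests are randomized, and their parameters must be chosen without seeing the evaluation answers. Theorem 5.1 is asymptotic, keeps $r$ and $K$ fixed, and allows queries about the questions in $V$ only.

## References

Anari, N., Gao, R., and Rubinstein, A. Parallel sampling via counting. *STOC*, 2024.

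Bostan, A. and Dumas, P. Wronskians and linear independence. *American Mathematical Monthly*, 117, 2010. arXiv:1301.6598.

Candès, E., Fan, Y., Janson, L., and Lv, J. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*, 80, 2018.

Chen, S. and Wang, L. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Second edition, Wiley, 2006.

Deeb, A. and Roger, F. Do unlearning methods remove information from language model weights? Preprint, 2024.

Grünwald, P., Henzi, A., and Lardy, T. Anytime-valid tests of conditional independence under model-X. *JASA*, 2024. arXiv:2209.12637.

Gutmann, M. and Hyvärinen, A. Noise-contrastive estimation. *AISTATS*, 2010.

Impagliazzo, R. and Kabanets, V. Constructive proofs of concentration bounds. ECCC TR10-072, 2010.

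Kaleem, A. Compared to what? Calibrating machine-unlearning diagnostics with present, absent and suppressed anchors. arXiv:2611.29285, 2026.

Krestnikov, K. What survives learned censorship? Recovering prior associations after refusal and factual replacement. arXiv:2612.48449, 2027.

Meng, X.-L. Posterior predictive p-values. *Annals of Statistics*, 22, 1994.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Rao, A. Parallel repetition in projection games and a concentration bound. *SIAM Journal on Computing*, 40, 2011.

Raz, R. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

Schmidt, J. P., Siegel, A., and Srinivasan, A. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8, 1995.

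Steinke, T., Nasr, M., and Jagielski, M. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

Voorhoeve, M. and van der Poorten, A. J. Wronskian determinants and the zeros of certain functions. *Indagationes Mathematicae*, 1975.

Zhang, X., Sun, L., and Sheng, V. S. Suppressed or absent? A statistical test for language model unlearning. arXiv preprint, November 2026.

## A Proofs

Let $U$ be the randomness of the audit. By weak union, absence implies $(M,U)\perp\!\!\!\perp Y_V\mid D$. In the first two proofs we may therefore fix $(D,M,U)$. The output of the audit is then fixed, and $Y_V$ has law $\mu$.

**Theorem 3.1(i).** Let $S=m\,\mathrm{Acc}$. For a tuple $t\in V^n$, let $C_t$ be the event that all its questions are answered correctly. Given the answers and $S>0$, the tuple $t$ is drawn with probability $\mathbf 1_{C_t}S^{-n}$. When it is drawn, pinning its questions conditions exactly on $C_t$, so $m\phi^A=\mathbb E[S\mid C_t]$. Summing over tuples with $\mu(C_t)>0$ and using the convexity of $s\mapsto s^{-n}$ gives

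$$\mathbb E\big[p^{-1}\mathbf 1_{S>0}\big]=\sum_t\frac{\mu(C_t)}{\mathbb E[S\mid C_t]^n}\le\sum_t\mathbb E\big[\mathbf 1_{C_t}S^{-n}\big]=\mu(S>0).$$

Since $p=1$ when $S=0$, we get $\mathbb E[1/p]\le1$. Markov's inequality gives the level. An upper bound on $\phi^A$ only increases $p$. ∎

**Theorem 3.1(ii).** For fixed sets $A\subseteq B\subseteq V$, define the following function of $Y_B$:

$$W_j(A,B)=\prod_{v\in B\setminus A}g_{vj}(Y(v))\cdot\exp\mathbb E\Big[\sum_{v\notin B}\ln\big(1-g_{vj}(Y(v))\big)\,\Big|\,Y_B\Big].$$

Jensen's inequality and the tower property give

$$\sum_{B\supseteq A}\mathbb E[W_j(A,B)\mid Y_A]\le\mathbb E\Big[\sum_{B\supseteq A}\ \prod_{v\in B\setminus A}g_{vj}(Y(v))\prod_{v\notin B}\big(1-g_{vj}(Y(v))\big)\,\Big|\,Y_A\Big]=1.\tag{4}$$

Choices of rounds correspond to chains $\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_r\subseteq V$. The probability of a choice cancels the factor $\prod_v\kappa_v(J_v\mid Y(v))^{-1}$ in $e^\Lambda$. Including the chains of probability zero only increases the sum, so

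$$\mathbb E[e^\Lambda]\le\sum_{B_1\subseteq\dots\subseteq B_r}\mathbb E\prod_{j=1}^rW_j(B_{j-1},B_j).$$

The first $r-1$ factors are functions of $Y_{B_{r-1}}$. Conditioning on these answers and summing over $B_r$ removes the last factor by (4). Repeating this bounds the sum by one. Markov's inequality gives the level. ∎

**Theorem 3.1(iii).** Fix $D$. Let $\mathbb P$ be the joint law of $M$, $U$, $Y_V$ and the tester's draws. Let $\mathbb Q$ be the law in which $Y_V\sim\mu$ is independent of $(M,U)$ and the tester draws by the same rule. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the mutual information between $M$ and $Y_V$ at this value of $D$, which is at most $m\ln K$.

Let $X$ be $\ln(1/p)$ or $\Lambda$. The two proofs above give $\mathbb E_{\mathbb Q}e^X\le1$. The Donsker–Varadhan inequality yields

$$\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^X\le\mathrm{KL}(\mathbb P\|\mathbb Q).$$

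Applied to $\max(X,0)$, it bounds the mean of the positive part by $m\ln K+\ln2$. We may thus average over $D$ to get $\mathbb EX\le I(M;Y_V\mid D)$. By the chain rule, this is at most $I(M;Y_T,Y_V\mid D_R)\le I(M;Y_F\mid D_R)$. ∎

**Corollary 3.2.** Put $d_{vj}(y)=\ln(1-f_j+f_j\ell_v(y))$, so that $d_{vj}\le f_j(\ell_v-1)$. For a product law, $P_v^{A_i}=P_v$ whenever $v\notin A_i$. Substituting (1) gives

$$\Lambda=\sum_{v\in A_r}\big[\ln\ell_v(Y(v))-d_{vJ_v}(Y(v))\big]-\sum_v\sum_{i<J_v}\sum_yP_v(y)d_{vi}(y).$$

Each innermost sum is nonpositive, because $\sum_yP_v(y)\ell_v(y)\le1$. This proves (i).

For $v\notin A_r$ we have $f_{J_v}=1$ and $\ln\ell_v-\ell_v\le0$. Hence $\Lambda\ge\mathrm{Gain}-\sum_vf_{J_v}\ell_v(Y(v))$. With the stated $f_j$, round $j$ has probability $\kappa(j)=2(r+2-j)/((r+1)(r+2))$, and

$$\sum_{j=1}^{r+1}\kappa(j)f_j=\sum_{k=1}^{r+1}\frac{4k}{(k+1)(r+1)(r+2)}\le\frac4{r+2}.\tag{5}$$

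This proves (ii). ∎

**Theorem 4.1.** Fix $D$ and put $\delta=\beta(a/K)^n$. For every model, the marginal law of $Y_V$ is $\mu$. For a fixed set $B$ of at most $n$ questions, the event $\mu(Y_B)<\delta$ therefore has probability at most $K^n\delta$. When $\mathrm{Acc}\ge a$, each of the $m^n$ tuples is drawn with conditional probability at most $(am)^{-n}$. Thus

$$\mathbb P\big(\mathrm{Acc}\ge a,\ \mu(Y_A)<\delta\big)\le m^n(am)^{-n}K^n\delta=\beta.$$

Suppose that this event fails and (2) holds. The number $\phi^A$ is the mean accuracy of the realized predictions against a fresh sample from $\mu$ conditioned on the pinned answers. Therefore

$$\phi^A\le b+\frac{\Pi_b(\hat Y)}{\mu(Y_A)}\le\frac{a+b}2,\qquad p\le\Big(\frac{a+b}{2a}\Big)^n\le\alpha.\qquad∎$$

**Two lemmas for Theorem 5.1.** Put $\Phi(\xi)=\sum_y\xi(y)\ln(\xi(y)/\pi(y))$. For a vector $\sigma\ge0$ with $c=1-|\sigma|\ge0$, define its *center* $x(\sigma)=\sigma+c\pi$. For a probability vector $x$, let

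$$\Gamma(\sigma,x)=\mathrm{KL}(x-\sigma\,\|\,c\pi)=\Phi(x-\sigma)-c\ln c\quad\text{if }x\ge\sigma,$$

and let $\Gamma(\sigma,x)=\infty$ otherwise. This function is nonnegative and is continuous on the closed set where it is finite. It vanishes exactly when $x=x(\sigma)$.

A *path* to $\rho$ is a sequence $0=\sigma_0,\sigma_1,\dots,\sigma_{r+1}=\rho$ of nonnegative vectors of mass at most one. Its *cost* is $\sum_{j=1}^{r+1}\Gamma(\sigma_{j-1},x(\sigma_j))$. Write

$$\delta_j=\sigma_j-\sigma_{j-1},\qquad \xi_j=\delta_j+c_j\pi=x(\sigma_j)-\sigma_{j-1}.$$

The vector $\xi_j$ has mass $c_{j-1}$. By (3), $L_r(\rho)$ is the least cost of an increasing path.

**Lemma A.1.** *Every path to $\rho$, increasing or not, has cost at least $L_r(\rho)$.*

*Proof.* By compactness there is a path of least cost, and this cost is finite. For $1\le j\le r$, replace $\sigma_j$ by $\sigma_j-t\pi$ with $t=\min_y\sigma_j(y)/\pi(y)$. This keeps $x(\sigma_j)$ and adds $t\pi$ to both arguments of the divergence in the next term. By the log-sum inequality, the cost does not increase. We may thus assume that each of $\sigma_1,\dots,\sigma_r$ has a zero coordinate.

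Suppose this path is not increasing. Take the least $j$ with $\delta_{j+1}(y)<0$ for some $y$. Then $1\le j\le r$, $\delta_j\ge0$ and $\sigma_j(y)>0$. Choose $y_0$ with $\sigma_j(y_0)=0$, so that $\delta_j(y_0)=0$ and $\delta_{j+1}(y_0)\ge0$. As the cost is finite, $\xi_{j+1}\ge0$, and

$$\frac{\xi_{j+1}(y_0)}{\pi(y_0)}>\frac{\xi_{j+1}(y)}{\pi(y)}\ge0.$$

In particular, the mass $c_j$ of $\xi_{j+1}$ is positive, and

$$\frac{\xi_j(y)}{\pi(y)}\ge\frac{\xi_j(y_0)}{\pi(y_0)}=c_j>0.$$

Move a small mass $\varepsilon$ in $\sigma_j$ from $y$ to $y_0$. Every $c_i$ is unchanged, and $\sigma_j$, $\xi_j$ and $\xi_{j+1}$ stay nonnegative. The right derivative of the cost at $\varepsilon=0$ is

$$\Big[\ln\frac{\xi_j(y_0)}{\pi(y_0)}-\ln\frac{\xi_j(y)}{\pi(y)}\Big]+\Big[\ln\frac{\xi_{j+1}(y)}{\pi(y)}-\ln\frac{\xi_{j+1}(y_0)}{\pi(y_0)}\Big].$$

It is negative, possibly $-\infty$, which contradicts minimality. ∎

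Now fix a label for each question, and let $m_z$ questions have label $z$. The *array* $k$ of a partial assignment counts, in entry $(z,y)$, the questions with label $z$ that are assigned $y$. Its row for label $z$ is $k_z$. We write $N$ for arrays of full assignments. There are at most $(m+1)^{|\mathcal Z|K}$ arrays.

Let $b_k(N)$ be the probability of reaching $N$ when a partial assignment with array $k$ is completed by independent draws from $\pi$. The next lemma rules out exponentially precise cancellation among boundedly many of these functions.

**Lemma A.2.** *Fix $d$, $\mathcal Z$, $\pi$ and $\varepsilon>0$. There is a constant $C$ such that, for all $m$, all labels and all linearly independent $b_{k^1},\dots,b_{k^d}$, every $G=\sum_i\lambda_ib_{k^i}$ satisfies*

$$\max_i|\lambda_i|\le C\,m^{d^2}e^{\varepsilon dm}\,\|G\|_1.$$

*Proof.* For a function $H$ on full arrays, define the polynomial $\hat H(u)=\sum_NH(N)\prod_{z,y}(u_{zy}/\pi(y))^{N_{zy}}$. The multinomial theorem gives

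$$\hat b_k(u)=\prod_{z,y}\Big(\frac{u_{zy}}{\pi(y)}\Big)^{k_{zy}}\prod_z\Big(\sum_yu_{zy}\Big)^{m_z-|k_z|}.$$

We use the generalized Wronskian theorem (Bostan and Dumas, 2010, Theorem 3). For linearly independent real polynomials $q_1,\dots,q_d$ in several variables, it provides multi-indices $\theta_l$ with $|\theta_l|\le l-1$ such that $\det(\partial^{\theta_l}q_i)_{l,i}$ is not identically zero. Let $\mathcal W$ be such a determinant for $q_i=\hat b_{k^i}$.

Put $Q(u)=\prod_{z,y}u_{zy}\cdot\prod_z\sum_yu_{zy}$. Each first partial derivative of $\ln\hat b_k$, multiplied by $Q$, is an integer polynomial of degree less than $\deg Q$. By induction, $Q^{|\theta|}\partial^\theta\hat b_k/\hat b_k$ is an integer polynomial of degree at most $|\theta|\deg Q$. Hence

$$\mathcal W=\frac{R}{Q^{\sum_l|\theta_l|}}\prod_i\hat b_{k^i},$$

where $R$ is a nonzero integer polynomial of degree at most $d^2\deg Q$.

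Consider the box $e^{-\varepsilon}\pi(y)\le u_{zy}\le\pi(y)$. On polynomials of this bounded degree, the supremum over the box and the largest absolute coefficient are equivalent norms. Some point $u$ of the box therefore has $|R(u)|\ge c$, where $c>0$ does not depend on $m$ or the arrays. At this point $0<Q\le1$ and $\hat b_{k^i}\ge e^{-\varepsilon m}$, so $|\mathcal W(u)|\ge ce^{-\varepsilon dm}$.

Replacing column $i$ of the determinant by the derivatives of $\hat G$ gives $\lambda_i\mathcal W$. On the box, $|\partial^{\theta_l}\hat H|\le(m/\pi_{\min})^d\|H\|_1$ for every $H$, where $\pi_{\min}=\min_y\pi(y)$. Since $\|b_k\|_1=1$, we obtain

$$|\lambda_i|\,c\,e^{-\varepsilon dm}\le d!\,(m/\pi_{\min})^{d^2}\|G\|_1.\qquad∎$$

**Theorem 5.1, attainment.** For each label $z$, take a minimizing chain for $\rho=\rho_z$ and multiply $\sigma_1,\dots,\sigma_r$ by a number slightly below one. Then $c_j>0$ for $j\le r$, and by continuity the cost is arbitrarily close to $L_r(\rho)$. For questions with this label, use

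$$\kappa_v(j\mid y)=\frac{\delta_j(y)}{\rho(y)},\qquad g_{vj}(y)=\frac{\delta_j(y)}{\xi_j(y)}<1,$$

with $\kappa_v(r+1\mid y)=1$ when $\rho(y)=0$.

On the benchmark, every unpinned question has chance distribution $\pi$. So $\Lambda$ is a sum of $m$ independent, identically distributed terms, each taking finitely many finite values almost surely. Given the label, a term has mean

$$\sum_{j=1}^r\sum_y\Big[\delta_j\ln\frac{\delta_j}{\xi_j}+c_j\pi\ln\frac{c_j\pi}{\xi_j}\Big](y)-\sum_{j=1}^{r+1}\sum_y\delta_j(y)\ln\frac{\delta_j(y)}{\rho(y)}.$$

The $j$-th summand of the first sum is $\Phi(\delta_j)+c_j\ln c_j-\Phi(\xi_j)$, and this expression vanishes for $j=r+1$. The second sum is $\sum_j\Phi(\delta_j)-\Phi(\rho)$. Since $c_0=1$ and $c_{r+1}=0$, the mean equals

$$\Phi(\rho)-\sum_{j=1}^{r+1}\big[\Phi(\xi_j)-c_{j-1}\ln c_{j-1}\big].$$

This is $\mathrm{KL}(\rho\|\pi)$ minus the cost of the chain. For any $E<E_r$, we can thus make the mean of $\Lambda/m$ exceed $E$. The test that rejects when $\Lambda\ge mE$ has level $e^{-mE}$ by Theorem 3.1(ii). Its power tends to one by the law of large numbers. ∎

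**Theorem 5.1, converse.** Take any sequence of $r$-query tests with power at least $1-\beta$ and levels $\alpha'_m$. We show that $\alpha'_m\ge e^{-mE_r-o(m)}$. By adding empty queries, we assume that each test makes exactly $r$ queries.

*Step 1. Fixing the arrays.* With probability tending to one, the array $N$ of the benchmark satisfies $|N_{zy}/m-\omega_z\rho_z(y)|\le m^{-1/4}$ for all $z,y$. For large $m$, we can therefore fix a label vector and such an array $N^*$, given which the test rejects with probability at least $(1-\beta)/2$. Under this conditioning, $Y_V$ is uniform on the assignments with array $N^*$.

By the pigeonhole principle, there are arrays $k^1,\dots,k^r$ such that the test rejects after queries with these arrays with conditional probability at least

$$\eta_m=\tfrac12(1-\beta)(m+1)^{-r|\mathcal Z|K}.$$

Put $k^0=0$, which represents the free marginals. The method of types gives $b_0(N^*)=e^{-mI+o(m)}$.

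*Step 2. A law that imitates independence.* Let $h$ be a positive function on full arrays with $\langle h,b_0\rangle=1$. Let $\mu_h$ have density $h(N)$ with respect to $\pi^{\otimes V}$. Under $\mu_h$, a query with array $k$ gives an unassigned question with label $z$ the chance levels

$$\pi(y)\,\frac{\langle h,b_{k+e_{zy}}\rangle}{\langle h,b_k\rangle},$$

where $e_{zy}$ is a unit array. Let $\mathcal G$ be the span of the functions $b_{k^j+e_{zy}}-b_{k^j}$, over $0\le j\le r$ and all $(z,y)$ with $|k^j_z|<m_z$.

Suppose that $h$ is orthogonal to $\mathcal G$. Then $\mu_h$ and $\pi^{\otimes V}$ give identical replies to every query with one of the arrays $k^j$. Each rejecting run counted in Step 1 is therefore unchanged under $\mu_h$, by induction over its queries. Moreover, $\mu_h$ is uniform given the array.

Let $M$ be constant and equal to the fixed label vector, so that it is independent of $Y_V\sim\mu_h$. We obtain $\alpha'_m\ge\eta_mh(N^*)b_0(N^*)$. A nonnegative $h$ can be replaced by the positive function $(1+h)/2$, which meets the same constraints. Hence $\alpha'_m\ge\eta_m\gamma_m/2$, where

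$$\gamma_m=\max\big\{h(N^*)b_0(N^*):h\ge0,\ \langle h,b_0\rangle=1,\ h\perp\mathcal G\big\}.$$

This linear program is feasible, with $h=1$, and bounded. By duality there is $G\in\mathcal G$ with

$$\gamma_mb_0(N)+G(N)\ge b_0(N^*)\,\mathbf 1\{N=N^*\}\qquad\text{for every }N.\tag{6}$$

It remains to show that $\gamma_m\ge e^{-mE_r-o(m)}$. Suppose instead that $\gamma_m\le e^{-m(E_r+\varepsilon)}$ along a subsequence, for some $\varepsilon>0$. Taking $\sigma_1=\dots=\sigma_r=0$ in (3) shows $E_r\ge0$, so $\gamma_m\le1/2$ for large $m$. We pass to further subsequences finitely many times below.

*Step 3. Grouping the queries.* We may assume that $k^j_z/m_z\to\tau^j_z$ for all $j,z$. For tuples indexed by labels, take centers row by row and put $\Gamma(\tau,x)=\sum_z\omega_z\Gamma(\tau_z,x_z)$. Write $\rho=(\rho_z)_z$. Say that full arrays $N$ *tend to* $x$ if $N_z/m_z\to x_z$ for every $z$.

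The method of types gives $b_k(N)\le\exp\big(-\sum_zm_z\Gamma(k_z/m_z,N_z/m_z)\big)$. If $k$ is $k^j$ or $k^j+e_{zy}$, and $N$ tends to $x'$, it follows that

$$b_k(N)\le\exp\big(-m\Gamma(\tau^j,x')+o(m)\big).\tag{7}$$

When $\Gamma(\tau^j,x')=\infty$, the left side is zero for large $m$.

Let $\mathcal C$ be the set of centers of $\tau^0,\dots,\tau^r$. For $x\in\mathcal C$, put

$$\Delta(x,x')=\min\{\Gamma(\tau^j,x'):x(\tau^j)=x\},$$

which is positive for $x'\ne x$. Write $G=\sum_{x\in\mathcal C}G_x$, where $G_x$ uses only the generators of $\mathcal G$ with $x(\tau^j)=x$. Put $w_x=\|G_x\|_1$. We may assume that each $w_x$ is either always zero or always positive.

The function $G_x$ is a combination of boundedly many functions $b_k$. Express it in a basis chosen among them. Lemma A.2, whose parameter is arbitrary, bounds the coefficients by $e^{o(m)}w_x$. With (7), this gives

$$|G_x(N)|\le w_x\exp\big(-m\Delta(x,x')+o(m)\big)\qquad\text{whenever }N\text{ tends to }x'.\tag{8}$$

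*Step 4. Extracting a path.* Let $w_x>0$. The values of $G_x$ sum to zero, and there are polynomially many arrays. So some array $N^x$ has $G_x(N^x)\le-w_xe^{-o(m)}$. We may assume that $N^x$ tends to a limit, and (8) forces this limit to be $x$. Inequality (6) at $N^x$ gives

$$w_xe^{-o(m)}\le\gamma_mb_0(N^x)+\sum_{x'\ne x}|G_{x'}(N^x)|.$$

We may assume that the same term on the right is always the largest. By (7) and (8), each $x$ with $w_x>0$ then satisfies one of the following.

(a) $\gamma_m\ge w_x\exp\big(m\Gamma(0,x)-o(m)\big)$.

(b) $w_{x'}\ge w_x\exp\big(m\Delta(x',x)-o(m)\big)$ for some $x'\in\mathcal C\setminus\{x\}$.

At $N^*$, which tends to $\rho$, inequality (6) gives $G(N^*)\ge b_0(N^*)/2$. By (8), along a subsequence some center $x$ satisfies

$$w_x\ge\exp\big(m\Delta(x,\rho)-mI-o(m)\big).$$

Start at this center and apply (b) until (a) holds. Each application strictly increases $w$ for large $m$, because $\Delta(x',x)>0$. So no center repeats, and the process stops. List the visited centers in reverse order as $x^1,\dots,x^q$. Combining the inequalities gives

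$$\gamma_m\ge\exp\Big(m\big[\Gamma(0,x^1)+\Delta(x^1,x^2)+\dots+\Delta(x^q,\rho)\big]-mI-o(m)\Big).\tag{9}$$

For each term $\Delta$ in (9), choose an index $j$ that attains its minimum. These indices are distinct, since their centers are. If the index $0$ occurs, delete it and all earlier indices, which removes nonnegative terms from the bracket. At most $r$ indices remain. Insert zero tuples at the start, at no cost, until there are $r$ intermediate tuples.

For each label $z$, the rows of these tuples form a path to $\rho_z$. The bracket in (9) is at least the $\omega$-average of the costs of these paths. By Lemma A.1, it is at least $\sum_z\omega_zL_r(\rho_z)$. Thus $\gamma_m\ge e^{-mE_r-o(m)}$, a contradiction. ∎

**Corollary 5.2.** It suffices to bound $L_r(\rho)$ for a single $\rho$ and average over the labels.

(i) By (3), $L_0(\rho)=\mathrm{KL}(\rho\|\pi)$. For $r=1$, the choice $\sigma_1=\rho/2$ has cost $\mathrm{KL}(\frac{\rho+\pi}2\|\pi)+\frac12\mathrm{KL}(\rho\|\pi)$. By strict convexity, this is below $\mathrm{KL}(\rho\|\pi)$ when $\rho\ne\pi$.

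(ii) For the upper bound, take $\sigma_j=\rho\sum_{i\le j}\kappa(i)$, with $\kappa$ and $f_j$ as in (5). Then $\kappa(j)=c_{j-1}f_j$. Since $\mathrm{KL}\le\chi^2$, the $j$-th term of (3) is

$$c_{j-1}\mathrm{KL}\big(\pi+f_j(\rho-\pi)\,\|\,\pi\big)\le\kappa(j)f_j\,\chi^2(\rho\|\pi),$$

and (5) gives the claim.

For the lower bound, take any chain and put $u_j=x(\sigma_j)-x(\sigma_{j-1})$. These vectors sum to $\rho-\pi$. The $j$-th term is $\mathrm{KL}(c_{j-1}\pi+u_j\|c_{j-1}\pi)$, which is at least $\mathrm{KL}(\pi+u_j\|\pi)$ by the log-sum inequality. Convexity and Pinsker's inequality give

$$L_r(\rho)\ge(r+1)\,\mathrm{KL}\Big(\pi+\frac{\rho-\pi}{r+1}\,\Big\|\,\pi\Big)\ge\frac{\|\rho-\pi\|_1^2}{2(r+1)}.\tag{10}$$

(iii) Let $t=\min_y\rho(y)/\pi(y)$, and take $\sigma_j=j(\rho-t\pi)/(r+1)$ for $j\le r$. This chain has $u_j=(\rho-\pi)/(r+1)$ and $t\le c_{j-1}\le1$ for every $j$, and $t\to1$ as $\rho\to\pi$. By Taylor expansion, its cost and the middle expression of (10) both equal

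$$(1+o(1))\,\frac{\chi^2(\rho\|\pi)}{2(r+1)}.$$

Also $\mathrm{KL}(\rho\|\pi)=(1+o(1))\chi^2(\rho\|\pi)/2$. Therefore $L_r(\rho)=(1+o(1))\,\mathrm{KL}(\rho\|\pi)/(r+1)$ uniformly as $\rho\to\pi$, and $E_r/I\to r/(r+1)$. ∎
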